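\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{appxlem}{Lemma}
\renewcommand{\theappxlem}{A.\arabic{appxlem}}

\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\ms}{\mathsf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\newcommand{\oprocend}{\hfill$\square$}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\begin{document}

\title{\LARGE\bf Clones of Clones: The Lifetime of SISO Behavioral
Feedback under Repeated Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal LQG controller is a static gain on a window of inputs and
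outputs, and least squares copies this gain exactly from a short,
error-free demonstration. We ask how long a controller survives when
actions are executed with Gaussian errors and every copy becomes the
sole demonstrator for the next. We consider minimal single-input
single-output (SISO) plants with an invertible state matrix. Each
generation runs the plant once from rest, each sample is kept
independently with a fixed probability $\theta$, and the next gain is
fitted to the kept samples, $N$ on average. We prove that, as
$N\to\infty$, the expected number of generations until the first
destabilizing gain has exact order $N$ for $\theta<1/2$, $N\log N$ for
$\theta=1/2$, and $N^{2\theta}$ for $\theta>1/2$. Thus, unbroken
records preserve stability for order $N^2$ generations, and sparse
records of the same size only for order $N$. For $\theta\ge1/2$ the
gains converge on the time scale $N$ to an ergodic diffusion, which
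forgets the original expert. At $\theta=1/2$ its equilibrium is
uniform on the stabilizing gains.
\end{abstract}

\section{Introduction}
Controllers are increasingly learned from records of other controllers
at work. Once deployed, a learned controller produces records of its
own, which may be all that is available when its successor is trained.
The Linear Quadratic Gaussian (LQG) problem offers a clean setting for
this process. Al~Makdah, Krishnan, Katewa and Pasqualetti
\cite{source} showed that the optimal controller is a static
\emph{behavioral gain} acting on recent inputs and outputs, and that
one least-squares fit recovers it from finitely many demonstrated
actions. If actions are executed exactly, the copy is perfect and can
be copied again without loss.

In this paper, we ask what happens to the copies of copies when
execution is imperfect. The gains then wander at random, and one
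expects errors of size $N^{-1/2}$ to add up to instability after about
$N$ generations. For the estimator in \cite{source} this is wrong by a
factor of $N$. The reason is that its data matrices are built from
\emph{consecutive} samples of one closed-loop trajectory. This creates
a small bias that repels the gains from the stability boundary.
Thinning the record weakens the repulsion, and the protection is lost
when fewer than half of the samples are kept.

\textbf{Related work.} Exact recovery of the behavioral gain is
studied in \cite{source,guo}. Guarantees and obstructions for
imitation in continuous control are given in \cite{zhang,pitfalls}.
These works concern a single transfer from expert to learner. Repeated
training on self-generated data is studied under the name of model
collapse \cite{shumailov,dohmatob,suresh,marchi}. In the basic models
with independent samples, the degradation takes a number of
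generations proportional to the sample size. In cognitive science,
chains of learners that sample from their posterior are known to
converge to the prior \cite{griffiths}, and have been related to the
Wright--Fisher model \cite{reali}. The bias of least squares in
autoregressions is classical \cite{shaman,nicholls}. The closest work
that we know is by Stine and Shaman \cite{stine}, who iterate the
deterministic first-order bias map of an autoregression and show that
it has a unique attracting fixed point. That iteration omits the
estimation noise, whose accumulated effect is of the same order. To
our knowledge, the time to instability has not been determined before,
even for autoregressions. Our proofs borrow a divisibility argument
from the theory of polynomial diffusions \cite{filipovic}, the block
small-ball method \cite{simchowitz}, and Lamperti-type test functions
for nearly critical Markov chains \cite{menshikov}.

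\textbf{Contributions.} We make three contributions, all for the SISO
model of Section~\ref{sec:setup}. First, we determine the order of the
time to instability at every sampling rate (Theorem~\ref{thm:life}).
Second, we explain why this order does not depend on the plant or its
noise: one polynomial in the gain obeys the same Bessel-type identity
in all cases (Lemma~\ref{lem:det}). Third, for $\theta\ge1/2$, we
describe the controllers that are inherited before stability is lost
(Section~\ref{sec:impl}).

\textbf{Notation.} The backward shift is $q$, which we also treat as a
complex variable. The Euclidean and spectral norms are $|\cdot|$. For
$f=\sum_tf_tq^t$ we let $\|f\|_2^2=\sum_t|f_t|^2$. The $l$-th unit
vector is $e_l$, and $\dv H=\sum_l(\partial_lH)e_l$ for a matrix field
$H$. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide
positive constants that may depend on the plant, the noise
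covariances, $\theta$ and the initial gain, but not on $N$ or the
current gain.

\section{Problem setup and main results}\label{sec:setup}
Consider the plant
\begin{align}\label{eq:plant}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t),\qquad t\ge0,
\end{aligned}
\end{align}
with $x(t)\in\real^n$, scalar $u(t)$ and $y(t)$, and independent white
noises $w(t)\sim\mc N(0,Q_w)$ and $v(t)\sim\mc N(0,R_v)$, where
$Q_w\succeq0$ and $R_v\ge0$. Throughout, $(A,B)$ is controllable,
$(A,C)$ is observable, and $A$ is invertible. A behavioral gain
$\mc K$ acts on the window
\[
\phi(t)=[u(t-n),\dots,u(t-1),y(t-n+1),\dots,y(t)]^\T
\]
of dimension $d=2n$. Under the usual LQG assumptions the optimal
controller has the form $u=\mc K\phi$, and $\phi$ is the regressor
used for learning in \cite{source}.

Write $u=\mc K\phi$ as $\ms R(q)u=\ms S(q)y$, with $\ms R(0)=1$,
$\deg\ms R\le n$ and $\deg\ms S<n$. Let $\ms A=\det(I-qA)$ and
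$\ms B=qC\adj(I-qA)B$. The closed-loop poles $\lambda_i$ are given by
\begin{align}\label{eq:chi}
\chi\triangleq\ms A\ms R-\ms B\ms S
=1+\sum_{i=1}^dk_iq^i=\prod_{i=1}^d(1-\lambda_iq).
\end{align}
The gain is \emph{stabilizing} if $k=(k_1,\dots,k_d)$ belongs to the
bounded, open, connected set $\Omega=\{k:\max_i|\lambda_i|<1\}$.

Fix $\sigma>0$, $\theta\in(0,1]$, and a stabilizing gain
$\mc K^{(0)}$, for instance the LQG gain. For a horizon $T$, let
$N=\theta T$. The gain $\mc K^{(j+1)}$ is obtained from $\mc K^{(j)}$
as follows, with fresh randomness in each generation.
\begin{enumerate}
\item[(i)] Starting from rest ($x(0)=0$, and all signals zero for
$t<0$), the plant is run for $0\le t<T$ with
\[
u(t)=\mc K^{(j)}\phi(t)+\eta(t),
\]
where the execution errors $\eta(t)\sim\mc N(0,\sigma^2)$ are white
and independent of $w$ and $v$.
\item[(ii)] Each pair $(\phi(t),u(t))$ is kept independently with
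probability $\theta$. We write $b_t=1$ if it is kept and $b_t=0$
otherwise.
\item[(iii)] The kept actions and windows form the columns of $U_N$
and $Y_N$, and $\mc K^{(j+1)}=U_NY_N^\dagger$.
\end{enumerate}
For $\theta=1$, step (iii) is the estimator of \cite{source}. A
smaller $\theta$ draws the same expected number $N$ of samples from a
longer run. The \emph{lifetime} is
\[
\tau=\min\{j:\mc K^{(j)}\text{ is not stabilizing}\}.
\]

\begin{theorem}{\bf\emph{(Lifetime under repeated imitation)}}
\label{thm:life}
Under the above assumptions, let
\[
\Lambda_N=\begin{cases}
N,&0<\theta<1/2,\\
N\log N,&\theta=1/2,\\
N^{2\theta},&1/2<\theta\le1.
\end{cases}
\]
There is a constant $c$, independent of $N$, such that
\[
c^{-1}\Lambda_N\le\E[\tau]\le c\Lambda_N
\]
for all large $N$. Moreover, for every $s>0$, we have
$\limsup_{N\to\infty}\Prob(\tau\le s\Lambda_N)\le cs$.\oprocend
\end{theorem}
\smallskip

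Theorem~\ref{thm:life} is proved in Appendix~\ref{app:life}. Together
with Markov's inequality, it shows that $\Lambda_N$ is also the
typical order of $\tau$. The plant, its dimension, and the noise
levels affect only the constants. We now present the two facts behind
this universality. Dividing all signals by $\sigma$, we assume from
here on that $\sigma=1$.

\begin{lemma}{\bf\emph{(Normal form of a demonstration)}}
\label{lem:form}
The map $\mc K\mapsto k$ is an affine bijection. There is a fixed
invertible linear change of variables
$(u(t),\phi(t))\mapsto(\xi(t),z(t))$ such that
\begin{align}\label{eq:form}
\xi(t)+k^\T z(t)=\eta(t),\quad z_i(t)=\xi(t-i)+\nu_i(t),
\end{align}
where $\nu$ is a finite moving average of $(w,v)$ that does not depend
on $k$. The next coefficient vector $k^+$ minimizes
$\sum_tb_t(\xi(t)+z(t)^\T k^+)^2$.\oprocend
\end{lemma}
\smallskip

See Appendix~\ref{app:form} for the proof. For $\nu=0$,
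\eqref{eq:form} is a Gaussian autoregression, so our results also
cover the repeated refitting of such a model to its own output.

For $k\in\Omega$, let $\Sigma(k)$ be the steady-state covariance of
$z$, and let $H=\Sigma^{-1}$. To leading order, one generation moves
$k$ with covariance $H/N$ and mean $\theta\dv H/N$
(Lemma~\ref{lem:step}). The sampling rate thus enters only through the
bias. The associated generator is
\begin{align}\label{eq:gen}
\mc Lf=\tfrac12\tr(H\nabla^2f)+\theta\,(\dv H)^\T\nabla f.
\end{align}
Define the margin $\delta=1-\max_i|\lambda_i|$ and
\[
D=\prod_{i\le j}(1-\lambda_i\lambda_j),\quad
\Gamma=(\nabla\log D)^\T H\,\nabla\log D.
\]
The \emph{stability determinant} $D$ is a polynomial of degree $d+1$
in $k$. It is positive on $\Omega$ and vanishes on $\partial\Omega$.

\begin{lemma}{\bf\emph{(Drift of the stability determinant)}}
\label{lem:det}
The functions $H$ and $H\nabla\log D$ extend smoothly to a
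neighborhood of $\overline\Omega$. Uniformly on $\Omega$, we have
$1+\Gamma\asymp1/\delta$ and
\begin{align}\label{eq:bessel}
\mc L\log D=\left(\theta-\tfrac12\right)\Gamma+O(1).
\end{align}
\oprocend
\end{lemma}
\smallskip

The proof is in Appendix~\ref{app:det}. The estimates remain valid
when several poles approach the unit circle together. Informally,
\eqref{eq:bessel} says that near the boundary $D$ is a time-changed
squared Bessel process of dimension $4\theta$. For $\theta>1/2$, such
a process falls to the level $1/N$ with probability of order
$N^{1-2\theta}$, and the gains make one attempt every $N$ generations.
This suggests the lifetime $N^{2\theta}$. The proof works with the
discrete chain, because a diffusion limit controls neither such rare
events nor the final step across the boundary.

\begin{example}{\bf\emph{(A scalar plant)}}\label{ex:scalar}
Take the plant of \cite[Example~1]{source}, with $A=1.1$, $B=C=1$,
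$Q_w=0.5$ and $R_v=0.8$. For $\mc K=[\mc K_u\ \ \mc K_y]$ we have
$k_1=-1.1-\mc K_u-\mc K_y$ and $k_2=1.1\mc K_u$. The set $\Omega$ is
the triangle with vertices $(\pm2,1)$ and $(0,-1)$, and
\[
D=(1-k_2)(1+k_2+k_1)(1+k_2-k_1).
\]
The LQG gain $[0.1716\ \ {-0.3991}]$ places the poles near $0.40$ and
$0.48$. Its descendants leave the triangle after order $N^2$
generations if all samples are kept. The order is $N^{3/2}$ if three
quarters are kept, and $N$ if one third are kept.\oprocend
\end{example}

\section{Implications of repeated imitation for the inherited
controller}\label{sec:impl}
For $\theta\ge1/2$ the lifetime is much longer than $N$. In this
section we describe the gains during this period. Both results are
proved in Appendix~\ref{app:impl}.

\subsection{Forgetting the expert}
Let $\mc J(k)$ be the steady-state value of
$\E[x^\T Q_xx+R_uu^2]$ under the gain with coefficients $k$, for fixed
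weights $Q_x\succeq0$ and $R_u>0$, with or without execution errors.

\begin{theorem}{\bf\emph{(Long-run law of the gain)}}\label{thm:erg}
Let $\theta\ge1/2$. The diffusion with generator $\mc L$ never leaves
$\Omega$, and $(k^{(\lfloor Ns\rfloor)})_{s\ge0}$ converges to it in
law as $N\to\infty$. The diffusion has a unique invariant probability
$\pi_\theta$, to which its law converges weakly from every initial
point. For $\theta=1$, we have $\int\mc J\,d\pi_1<\infty$.\oprocend
\end{theorem}
\smallskip

Thus, with unbroken records, stability outlasts optimality. On the
time scale $N$ the gain approaches a law that has finite mean cost and
does not depend on the original expert. A larger $N$ slows this
process, but does not improve its limit.

\subsection{Explicit equilibria}
In two cases the equilibrium law of the closed-loop poles depends on
the plant only through its order.

\begin{theorem}{\bf\emph{(Plant-independent equilibria)}}
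\label{thm:law}
For all noise covariances, $\pi_{1/2}$ is uniform on $\Omega$, so the
gain is uniform on the stabilizing set. If $Q_w=0$ and $R_v=0$, then
for every $\theta\ge1/2$ the density of $\pi_\theta$ is proportional
to $D^{2\theta-1}$.\oprocend
\end{theorem}
\smallskip

The first statement resembles convergence to the prior in
\cite{griffiths}, although our learners have no prior and do not
sample from a posterior.

\begin{example}{\bf\emph{(Distant descendants)}}
In Example~\ref{ex:scalar}, the triangle has area $4$, and the part
where $k_2>k_1^2/4$ has area $8/3$. Hence, under $\pi_{1/2}$, the
closed loop has complex poles with probability $2/3$, although the
expert's poles are real. If the plant noise is removed, then for
$\theta\ge1/2$ the barycentric coordinates of $k$ have the Dirichlet
equilibrium with parameters $(2\theta,2\theta,2\theta)$.\oprocend
\end{example}

\section{Conclusion and future work}
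We determined, up to constant factors, how many times a SISO
behavioral controller can be copied from noisy demonstrations before
it destabilizes the plant. For a given sample size the answer depends
on how densely the samples are taken, with a transition at one half.
Our analysis uses the bijection between gains and closed-loop
polynomials. It does not cover multivariable plants or longer windows,
where the stabilizing set can be unbounded. Other open questions are
the dependence of the constants on $n$ and $\sigma$, and the effect of
reusing data from earlier generations.

\appendix
\subsection{Proof of Lemma \ref{lem:form}}\label{app:form}
By minimality, $\ms A$ and $\ms B$ are coprime, and $\deg\ms A=n$
since $A$ is invertible. If two gains give the same $\chi$, then
$\ms A$ divides the difference of their polynomials $\ms S$, which has
degree less than $n$. The gains are therefore equal, and
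$\mc K\mapsto k$ is bijective by a dimension count.

Let $(\ms R_0,\ms S_0)$ correspond to $k=0$, and write
$(\ms R,\ms S)=(\ms R_0,\ms S_0)+\sum_ik_i(\ms R_i,\ms S_i)$. Then
$\ms A\ms R_i-\ms B\ms S_i=q^i$ for $0\le i\le d$. Set
$\xi=\ms R_0u-\ms S_0y$ and $z_i=\ms R_iu-\ms S_iy$. The vector $z(t)$
is an invertible linear function of $\phi(t)$, and
$u-\mc K\phi=\xi+k^\T z$ for every gain. This gives the first equation
in \eqref{eq:form} and the least-squares statement.

The plant reads $\ms Ay-\ms Bu=m$, where
$m=qC\adj(I-qA)w+\ms Av$. Hence $u=\ms A\xi+\ms S_0m$ and
$y=\ms B\xi+\ms R_0m$, so that
$z_i=q^i\xi+(\ms R_i\ms S_0-\ms S_i\ms R_0)m$.\QEDA

\subsection{Estimates that are uniform on the stabilizing set}
Let $\ms v(q)=[q,\dots,q^d]^\T$. We identify $\Delta\in\mathbb C^d$
with the polynomial $\Delta^\T\ms v(q)$, and set
$\|\Delta\|_k^2=\Delta^*\Sigma(k)\Delta$. By \eqref{eq:form},
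\begin{align}\label{eq:z}
z=\frac{\ms v}{\chi}\,(\eta-k^\T\nu)+\nu.
\end{align}
Here $\eta$ is independent of $\nu$, the spectral density of
$\eta-k^\T\nu$ is uniformly bounded, and $|\chi|\le2^d$ on the unit
circle. Therefore
\begin{align}\label{eq:norms}
|\Delta|\lesssim\|\Delta/\chi\|_2\le\|\Delta\|_k
\lesssim\|\Delta/\chi\|_2.
\end{align}

\begin{appxlem}{\bf\emph{(Decay of impulse responses)}}\label{lem:rat}
Let $f=p/\chi$ with $\deg p\le d'$, and let all
$|\lambda_i|\le e^{-s}$, where $0<s\le1$. Then
$\sum_t|f_t|^2e^{st}\le e^{d'}9^d\|f\|_2^2$.
\end{appxlem}
\begin{proof}
Let $g=q^{d'}\overline{p(1/\bar q)}/\chi$. It is analytic on the
closed unit disk, and $\|g\|_2=\|f\|_2$. For $|q|=e^{s/2}$,
\[
|f(q)|=|q|^{d'}|g(1/\bar q)|\prod_i
\frac{|1-\lambda_i/\bar q|}{|1-\lambda_iq|}.
\]
Each ratio is at most
$1+e^{-s}(e^{s/2}-e^{-s/2})/(1-e^{-s/2})\le3$. Square and integrate
over this circle.
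\end{proof}

Taking $s=\delta$ and using the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:sup}
\sum_t|f_t|\lesssim\frac{\|f\|_2}{\sqrt\delta},\qquad
\max_{|q|\le1}\Big|\frac{\Delta}{\chi}\Big|
\lesssim\frac{\|\Delta\|_k}{\sqrt\delta}.
\end{align}
Every factor of $D$ has modulus in $[\delta,2]$, and one of them is
$1-(1-\delta)^2$. Thus
\begin{align}\label{eq:Ddelta}
\delta^{d(d+1)/2}\le D\lesssim\delta.
\end{align}

\begin{appxlem}{\bf\emph{(Local variation of $D$)}}\label{lem:ball}
There is $c_1>0$ such that the following holds for all $k\in\Omega$
and real $\Delta$ with $\|\Delta\|_k=\sqrt\delta$. For $|t|\le c_1$,
we have $k+t\Delta\in\Omega$ and $D(k+t\Delta)/D(k)\in[1/2,2]$, and
the first three $t$-derivatives of $\log D(k+t\Delta)$ are $O(1)$. For
all real $t$, we have $|D(k+t\Delta)|\lesssim(1+|t|)^{d+1}D(k)$.
\end{appxlem}
\begin{proof}
By \eqref{eq:sup} there is $c_0>0$ such that, for complex
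$|t|\le c_0$, the polynomial $\chi+t\Delta$ has no zero in the closed
unit disk. For such $t$, $D(k+t\Delta)\ne0$. Hence
$D(k+t\Delta)/D(k)=\prod_i(1-t/t_i)$, with at most $d+1$ factors and
$|t_i|\ge c_0$. All claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}
\emph{Size of $\Gamma$.} Note that $\sqrt\Gamma$ is the norm of
$\nabla\log D$ dual to $\|\cdot\|_k$. Lemma~\ref{lem:ball} gives
$\Gamma\lesssim1/\delta$. For the converse, take $\Delta=q\chi'(q)$,
the direction that scales all poles. Since
$\Delta/\chi=-\sum_i\lambda_iq/(1-\lambda_iq)$, we have
$\|\Delta\|_k\lesssim\delta^{-1/2}$. Also,
\[
-\Delta^\T\nabla\log D=2\sum_{i\le j}\operatorname{Re}
\frac{\lambda_i\lambda_j}{1-\lambda_i\lambda_j}\ge\frac1\delta-O(1),
\]
because each real part is at least $-1/2$, and one is at least
$1/(2\delta)-1$. Hence $1+\Gamma\asymp1/\delta$.

\emph{Extension of $H$.} Let $\Sigma_0$ be the covariance of $d$
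consecutive values of the stationary autoregression $\eta/\chi$. Its
inverse $S$ is a polynomial in $k$ \cite{siddiqui}. We claim that
$\Pi=\Sigma S$ is also a polynomial in $k$.

Expand the covariance of \eqref{eq:z}. The terms that involve the last
summand $\nu$ use only finitely many Taylor coefficients of $1/\chi$,
so they are polynomials. The remaining term is a finite combination,
with polynomial coefficients, of the matrices
\[
\Sigma_{[j]}=\frac1{2\pi}\int_{|q|=1}
\frac{q^j\,\ms v\ms v^*}{|\chi|^2}\,|dq|,\qquad j\in\mathbb Z.
\]
Each row of $\Sigma_{[j]}S$ is the best linear predictor of one value
of the autoregression from $d$ consecutive values. A later value is
predicted by iterating the recursion. So is an earlier value, since a
scalar stationary Gaussian process is reversible. These predictors are
polynomials in $k$, which proves the claim.

By \eqref{eq:norms}, $\Sigma\succeq\Sigma_0$, so $\det\Pi\ge1$ on
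$\overline\Omega$. Thus $H=S\adj(\Pi)/\det\Pi$ is smooth near
$\overline\Omega$.

\emph{Boundary values.} Let $k\in\partial\Omega$, so that
$\chi(q_0)=0$ for some $|q_0|=1$. For $r<1$, the polynomial $\chi(rq)$
has margin $1-r$. At this polynomial, \eqref{eq:sup} gives
\[
\ms v(q_0)^*H\,\ms v(q_0)\lesssim|\chi(rq_0)|^2/(1-r)\to0
\quad\text{as }r\to1.
\]
Hence $H(k)\ms v(q_0)=0$, and every $\Delta$ in the range of $H(k)$
vanishes at $q_0$. It follows that $D$ is identically zero on the
affine space $k+\operatorname{range}H(k)$. Therefore $H\nabla D=0$ and
$\tr(H\nabla^2D)=0$ on $\partial\Omega$.

\emph{Division by $D$.} A polynomial in $k$ that vanishes on
$\partial\Omega$ is divisible by $D$. To see this, view it as a
symmetric polynomial in the poles. It vanishes when $\lambda_1=\pm1$,
and when $\lambda_1=1/\lambda_2$ lies on the unit circle, provided
that the other poles lie in $(-1,1)$. These sets are Zariski dense in
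the hypersurfaces $\lambda_1=\pm1$ and $\lambda_1\lambda_2=1$. By
symmetry, the polynomial is divisible by all the distinct irreducible
factors $1\pm\lambda_i$ and $1-\lambda_i\lambda_j$, $i<j$. Their
product is $D$, and the quotient is again symmetric.

We apply this to $\det(\Pi)H\nabla D$ and
$\det(\Pi)\tr(H\nabla^2D)$. It shows that $\ell=H\nabla\log D$ and
$\tr(H\nabla^2D)/D$ are smooth near $\overline\Omega$. Consequently,
\begin{align*}
\tr(H\nabla^2\log D)&=-\Gamma+O(1),\\
(\dv H)^\T\nabla\log D&=\dv\ell-\tr(H\nabla^2\log D)\\
&=\Gamma+O(1).
\end{align*}
Substituting into \eqref{eq:gen} gives \eqref{eq:bessel}.\QEDA

\subsection{One generation away from the boundary}\label{app:step}
From now on, let $\eps=1/(N\delta)$.

\begin{appxlem}{\bf\emph{(Uniform one-step expansion)}}
\label{lem:step}
Let $k\in\Omega$ and $\eps\le1$. There is an event $\mc G$, with
$\Prob(\mc G^c)\lesssim\eps^3$, on which
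$\|k^+-k\|_k\le c_1\sqrt\delta$. Define
\[
\mc Af(k)=\E\big[(f(k^+)-f(k))1_{\mc G}\big].
\]
If the first three $t$-derivatives of $f(k+t\Delta)$ are bounded by
$m_f$ for all $|t|\le c_1$ and $\|\Delta\|_k=\sqrt\delta$, then
\begin{align}\label{eq:step}
\mc Af(k)=\mc Lf(k)/N+O(m_f\,\eps^{3/2}).
\end{align}
\end{appxlem}
\begin{proof}
Let $\bar z=\Sigma^{-1/2}z$, and let $g_t$ be its impulse response
from the normalized white noises. Each entry of this transfer matrix
has the form $p/\chi$, with bounded degree and norm at most one.
Hence $\sum_t|g_t|^2e^{\delta t}\lesssim1$ and
$\sum_t|g_t|\lesssim\delta^{-1/2}$. By Cauchy--Schwarz, the covariance
$\Phi_{t,s}=\E[\bar z(t)\bar z(s)^\T]$ and its steady-state value
$\Phi^\infty_{t-s}$ satisfy
\begin{align}\label{eq:cov}
\begin{aligned}
|\Phi_{t,s}|+|\Phi^\infty_{t-s}|&\lesssim e^{-\delta|t-s|/2},\\
|\Phi_{t,s}-\Phi^\infty_{t-s}|&\lesssim e^{-\delta(t+s)/2}.
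\end{aligned}
\end{align}
Define
\begin{align*}
X&=N^{-1}\textstyle\sum_tb_t\bar z(t)\bar z(t)^\T-I,\\
Z&=N^{-1/2}\textstyle\sum_tb_t\bar z(t)\eta(t).
\end{align*}
The matrix $X$ is the sum of
$N^{-1}\sum(b_t-\theta)\bar z\bar z^\T$,
$T^{-1}\sum(\bar z\bar z^\T-\Phi_{t,t})$ and
$T^{-1}\sum(\Phi_{t,t}-I)$. In each fixed $L^p$, the first term is
$O(N^{-1/2})$ by the Marcinkiewicz--Zygmund inequality. The second is
$O(\sqrt\eps)$ by \eqref{eq:cov}, Isserlis' formula, and the
equivalence of moments of Gaussian quadratic forms. The third equals
$\E X$ and is $O(\eps)$. Further, $Z$ is a martingale sum, with
$\E Z=0$ and $\E[ZZ^\T]=I+\E X$. It is $O(1)$ in each $L^p$ by
Burkholder's inequality.

Let $\mc G=\{|X|\le1/2,\ |Z|\le c_1/(2\sqrt\eps)\}$. Sixth moments
give $\Prob(\mc G^c)\lesssim\eps^3$. On $\mc G$,
\[
k^+-k=\sqrt{\eps\delta}\,\Sigma^{-1/2}\zeta,\qquad
\zeta=-(I+X)^{-1}Z,
\]
so $\|k^+-k\|_k\le c_1\sqrt\delta$. Since
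$\zeta=-Z+XZ+O(|X|^2|Z|)$,
\begin{align}\label{eq:mom}
\begin{aligned}
\E[\zeta1_{\mc G}]&=\E[XZ]+O(\eps),\\
\E[\zeta\zeta^\T1_{\mc G}]&=I+O(\sqrt\eps),\quad
\E[|\zeta|^31_{\mc G}]=O(1).
\end{aligned}
\end{align}

It remains to compute $\E[XZ]$. A term containing $\bar z(t)$ and
$\eta(s)$ with $s\ge t$ has mean zero. Thus
$\E[XZ]=\theta^2N^{-3/2}\sum_{t<T}\mu_t$, where
\[
\mu_t=\E\Big[\bar z(t)\bar z(t)^\T\sum_{s<t}\bar z(s)\eta(s)\Big].
\]
Given $\nu$, the log-likelihood of $\xi(0),\dots,\xi(t-1)$ is, up to a
constant, $-\frac12\sum_{s<t}(\xi(s)+k^\T z(s))^2$. Its gradient in
$k$ is $-\sum_{s<t}z(s)\eta(s)$. Differentiating
$\E[z(t)z(t)^\T]$ under the integral sign therefore yields
\[
\mu_t=-\Sigma^{-1/2}\sum_l\partial_l\E[z(t)z(t)^\T]\,He_l.
\]
As $t\to\infty$, this tends to $\mu_\infty=\Sigma^{1/2}\dv H$. For the
rate, let $g_j^\eta$ be the column of $g_j$ that belongs to $\eta$.
Isserlis' formula gives
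\[
\mu_t=\sum_{j=1}^t\big(\tr(\Phi_{t,t-j})I+\Phi_{t,t-j}\big)g_j^\eta.
\]
By \eqref{eq:cov},
$|\mu_t-\mu_\infty|\lesssim\delta^{-1/2}e^{-\delta t/2}$. Summing over
$t$,
\[
\E[XZ]=\theta N^{-1/2}\Sigma^{1/2}\dv H+O(\eps^{3/2}).
\]
Finally, expand $f(k+\sqrt\delta\,\Sigma^{-1/2}\omega)$ to second
order at $\omega=0$, set $\omega=\sqrt\eps\,\zeta$, and use
\eqref{eq:mom}.
\end{proof}

We record a consequence. On compact subsets of $\Omega$, $N$ times the
truncated first and second moments of $k^+-k$ converge uniformly to
$\theta\dv H$ and $H$. By \eqref{eq:mom}, $N$ times the probability of
a step exceeding any fixed size tends to zero. These are the
hypotheses of the diffusion approximation theorem
\cite[Theorem~11.2.3]{sv}. To apply it, extend the coefficients from a
compact set to smooth, bounded, uniformly elliptic ones, and let the
chain take Gaussian Euler steps outside that set. We conclude that
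$k^{(\lfloor Ns\rfloor)}$ converges in law to the $\mc L$-diffusion as
long as it stays in a compact set, also when the initial points vary
and converge.

An elliptic diffusion follows any tube around a smooth path with
positive probability, and $\Omega$ is connected. Hence, for compact
$\Omega_0\subset\Omega$ and nonempty open $\mc O\subset\Omega$,
\begin{align}\label{eq:support}
\liminf_{N\to\infty}\inf_{k\in\Omega_0}
\Prob_k\big(\tau>N,\ k^{(\lfloor N\rfloor)}\in\mc O\big)>0.
\end{align}

\subsection{One generation near the boundary}
When $\delta$ is of order $1/T$ or less, the demonstration does not
reach steady state, and we need a finite-horizon norm. For real
$\Delta$, put $h=\Delta/\chi$, $\mc E(s)=\sum_th_t^2e^{-2st}$, and
$\|\Delta\|_{k,T}^2=T\mc E(1/T)$. For each fixed $\kappa\in(0,1]$ and
large $T$,
\begin{align}\label{eq:doubling}
\|\Delta\|_{k,T}^2\asymp T\sum_{t<\kappa T}h_t^2
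\quad\text{uniformly in }k\in\Omega.
\end{align}
The bound $\gtrsim$ is immediate. For the other,
Lemma~\ref{lem:rat} applied to $h(e^{-s}q)$ gives
$\mc E(s/2)\lesssim\mc E(s)$. Take $s=2^j/T$, with $j$ a large
constant. The terms with $t\ge\kappa T$ contribute at most
$e^{-\kappa2^j}\mc E(s/2)\le\mc E(s)/2$ to $\mc E(s)$. Hence
$\sum_{t<\kappa T}h_t^2\ge\mc E(s)/2\gtrsim\mc E(1/T)$.

For signals on $[0,T)$, let $|\cdot|$ be the Euclidean norm, and let
$\langle\cdot,\cdot\rangle_b$ and $|\cdot|_b$ be the inner product and
seminorm over the kept times. Place in $[0,T/2)$ a total of $2d+2$
disjoint blocks of length $2l$, where $l=\lfloor T/(8d+8)\rfloor$.
Call the pattern $b$ \emph{regular} if the second half of every block
contains at least $\theta l/2$ kept times. An irregular pattern has
probability exponentially small in $T$.

\begin{appxlem}{\bf\emph{(Uniform excitation)}}\label{lem:gram}
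Let $k\in\Omega$, let $T$ be large, and fix a regular pattern. For
$0<\gamma<1$, with probability $1-O(\gamma)$, all real $\Delta$
satisfy
\begin{align}
|\Delta^\T z|_b+|\langle\eta,\Delta^\T z\rangle_b|
&\le\tfrac12\gamma^{-1/2}\|\Delta\|_{k,T},\label{eq:up}\\
|1_{\{t<T/2\}}\Delta^\T z|_b
&\ge\tfrac12\gamma^{1/2}\|\Delta\|_{k,T}.\label{eq:low}
\end{align}
In particular, $\E[\|k^+-k\|_{k,T}^{1/2}\mid b]\lesssim1$.
\end{appxlem}
\begin{proof}
Since $\Delta=\chi h$, we have $|\Delta|^2\lesssim\sum_{t\le d}h_t^2$.
By \eqref{eq:z} and \eqref{eq:doubling}, for $t<T$,
$\E(\Delta^\T z(t))^2\lesssim\|\Delta\|_{k,T}^2/T$. Thus both terms on
the left of \eqref{eq:up} have second moment
$O(\|\Delta\|_{k,T}^2)$. Chebyshev's inequality on an orthonormal
basis proves \eqref{eq:up}.

Now fix $\|\Delta\|_{k,T}=1$ and a block. Condition on $\nu$ and on
the values of $\eta$ before the block. The kept values of
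$\Delta^\T z$ in the block form a Gaussian vector $a$, with some
covariance $\Xi$. Each entry in the second half has variance at least
$\sum_{t\le l}h_t^2\gtrsim1/T$, so $\tr\Xi\gtrsim1$. Whatever the mean
of $a$,
\begin{align*}
\Prob(|a|^2\le\gamma)&\le e\,\E\big[e^{-|a|^2/\gamma}\big]\\
&\le e\det(I+2\Xi/\gamma)^{-1/2}\lesssim\sqrt\gamma.
\end{align*}
Conditioning block by block, the left side of \eqref{eq:low} is below
$\sqrt\gamma$ with probability $O(\gamma^{d+1})$. Take a union bound
over a $\gamma$-net of the unit sphere with at most $(3/\gamma)^d$
points, and extend to the sphere by \eqref{eq:up}. This proves
\eqref{eq:low}.

For $\Delta=k^+-k$, the normal equations give
$|\Delta^\T z|_b^2=-\langle\eta,\Delta^\T z\rangle_b$. Hence
$\|\Delta\|_{k,T}\le2\gamma^{-3/2}$ with probability $1-O(\gamma)$,
which gives the moment bound.
\end{proof}

\begin{appxlem}{\bf\emph{(Crossing the boundary)}}\label{lem:cross}
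For every $R>0$ there is $c_R>0$ such that, for all large $N$ and all
$k\in\Omega$ with $N\delta\le R$, we have
$\Prob(k^+\notin\Omega)\ge c_R$.
\end{appxlem}
\begin{proof}
We add to $\eta$ a deterministic signal, of energy bounded
independently of $N$, that no stable fit can explain. Let $M\ge1$ be a
constant to be chosen, and let $T$ be large in terms of $M$. Hidden
constants in this proof may depend on $R$, but not on $M$.

\emph{Step 1: the signal.} Choose a pole with $|\lambda|=1-\delta$,
and let $\tilde\lambda=\lambda e^{M/T}$. Obtain the real polynomial
$\tilde\chi$ from $\chi$ by replacing $\lambda$ with $\tilde\lambda$,
and likewise for the conjugate if $\lambda$ is not real. Then
$\tilde\chi/\chi$ is the factor
\[
\frac{1-\tilde\lambda q}{1-\lambda q}
=1+\frac{(\lambda-\tilde\lambda)q}{1-\lambda q},
\]
possibly times its conjugate. The nonconstant coefficients of each
factor have modulus at most $2M/T$. Hence the first $T$ coefficients
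of $\tilde\chi/\chi-1$ are at most $8M^2/T$ in modulus, and
$\|\tilde\chi-\chi\|_{k,T}\lesssim M^2$ by \eqref{eq:doubling}.

Let $t_0=\lceil T/2\rceil$. The displayed factor maps the signal
$T^{-1/2}\tilde\lambda^{t-t_0}1_{\{t\ge t_0\}}$ to
$T^{-1/2}\lambda^{t-t_0}1_{\{t\ge t_0\}}$, whose norm is at most one.
The conjugate factor has gain at most $1+2M$ on $[0,T)$. Let $\eta_1$
be the real or the imaginary part of the first signal, whichever has
the larger norm. Since $|\lambda|^T\gtrsim1$,
\begin{align}\label{eq:eta1}
|(\tilde\chi/\chi)\eta_1|\le3M,\qquad
e^{M/4}\lesssim|\eta_1|\le e^M.
\end{align}

\emph{Step 2: the perturbed regression.} Run the demonstration with
$\eta+\eta_1$ in place of $\eta$, and let $z$ still denote the
unperturbed regressor. The residual of a candidate $k+\Delta$ is
$\eta+\rho_\Delta$, where
\[
\rho_\Delta=\Delta^\T z+\omega_\Delta,\qquad
\omega_\Delta=\frac{\chi+\Delta}{\chi}\,\eta_1.
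\]
All $\omega_\Delta$ lie in a deterministic space $\mc V$, of dimension
at most $d+1$, of signals that vanish before $t_0$.

We claim that, with probability $\gtrsim1$,
$|\omega|_b^2\ge\theta|\omega|^2/2$ for all $\omega\in\mc V$. Let
$a_t^\T$ be the rows of an orthonormal basis of $\mc V$. Only $O(1)$
rows have $|a_t|^2>\theta^2/(8d+8)$, and all of them are kept with
probability $\gtrsim1$. Over the other rows, the independent sum
$\sum(b_t-\theta)a_ta_t^\T$ has mean squared Frobenius norm at most
$\theta^2/8$. Its norm is thus at most $\theta/2$ with probability at
least $1/2$, which proves the claim.

Fix a regular pattern with this property. The projection of $\eta$ on
a fixed space of dimension at most $d+1$ has bounded second moment.
Together with Lemma~\ref{lem:gram}, for a small constant $\gamma$,
this shows that with probability at least $1/2$ we have
\eqref{eq:up}, \eqref{eq:low}, and
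$|\langle\eta,\omega\rangle_b|\lesssim|\omega|_b$ on $\mc V$. On this
event, \eqref{eq:low} gives
$\|\Delta\|_{k,T}\lesssim|\rho_\Delta|_b$. Then \eqref{eq:up} gives
$|\omega_\Delta|\lesssim|\rho_\Delta|_b$ and
$|\langle\eta,\rho_\Delta\rangle_b|\lesssim|\rho_\Delta|_b$.

The least-squares solution $\hat\Delta$ minimizes
$|\rho_\Delta|_b^2+2\langle\eta,\rho_\Delta\rangle_b$. The candidate
$\Delta=\tilde\chi-\chi$ has $|\rho_\Delta|_b\lesssim M^2$. Comparing
the two gives $|\rho_{\hat\Delta}|_b\lesssim M^2$, and so
\begin{align}\label{eq:fit}
\|\hat\Delta\|_{k,T}+|\omega_{\hat\Delta}|\lesssim M^2.
\end{align}

\emph{Step 3: the fit is not stabilizing.} Suppose that
$\hat\chi=\chi+\hat\Delta$ is stable. For $L\ge2$ and
$|q|=e^{-L/T}$, Cauchy--Schwarz gives
$|\hat\Delta/\chi|\le\|\hat\Delta\|_{k,T}/\sqrt L$. By \eqref{eq:fit},
some $L\asymp M^4$ ensures $|\chi/\hat\chi|\le2$ on this circle.

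Move $q$ radially to the circle $|q|=e^{-1/T}$, a distance of at most
$L/T$. Every linear factor of $\chi$ and $\hat\chi$ has modulus at
least $1/(2T)$ at both points, so it changes by a factor of at most
$1+2L$. Thus $|\chi/\hat\chi|\le2(1+2L)^{2d}$ on the larger circle. By
Parseval's identity, the causal filter $\chi/\hat\chi$ has gain at
most $2e(1+2L)^{2d}$ on $[0,T)$. Therefore
\[
|\eta_1|=|(\chi/\hat\chi)\,\omega_{\hat\Delta}|\lesssim M^{8d+2}.
\]
This contradicts \eqref{eq:eta1} for a large $M$, which we now fix.

The perturbed demonstration thus gives $k^+\notin\Omega$ with
probability $p\gtrsim1$. The likelihood ratio of the Gaussian shift
has second moment $\exp(|\eta_1|^2)$. By Cauchy--Schwarz, the
unperturbed probability is at least $p^2\exp(-e^{2M})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:life}}\label{app:life}
Let $\beta=2\theta-1\in(-1,1]$. Fix $0<\alpha\le1/(4d(d+1))$, with
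$\alpha<|\beta|$ if $\beta\ne0$. By \eqref{eq:Ddelta},
\begin{align}\label{eq:alpha}
D^\alpha\ge\sqrt\delta,\qquad\eps\lesssim1/(ND).
\end{align}

\emph{Step 1: test functions.} For fixed $s$, \eqref{eq:bessel} gives
\begin{align}\label{eq:power}
\mc LD^s=D^s\big[\tfrac12s(s+\beta)\Gamma+O(1)\big].
\end{align}
For small constants $\delta_0$ and $\eps_0$, divide $\Omega$ into the
compact \emph{core} $\{\delta\ge\delta_0\}$, the \emph{edge}
$\{\eps\ge\eps_0\}$, and the remaining \emph{layer}. In the layer,
$\Gamma/N\asymp\eps$ and $1/N=\eps\delta$. Lemmas~\ref{lem:ball} and
\ref{lem:step} then show that, for each of the finitely many exponents
with $s(s+\beta)\ne0$ used below,
\begin{align}\label{eq:sign}
\operatorname{sign}(s(s+\beta))\,\mc AD^s\gtrsim\eps D^s
\quad\text{in the layer}.
\end{align}

Let $F_N=\Lambda_N/N$. For $\beta\ge0$, define
\begin{align*}
F&=D^{-\beta},&W_1&=-D^{\alpha-\beta}&&\text{if }\beta>0,\\
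F&=\log(D_0/D),&W_1&=D^{\alpha}&&\text{if }\beta=0,
\end{align*}
where $D_0=e\sup_\Omega D$. Let $W_2=F_N(ND)^{-\beta-1/4}$. The
function $W_1$ is bounded above, and \eqref{eq:sign} gives
\[
\mc A(W_1+W_2)\gtrsim\eps\,(D^{\alpha-\beta}+W_2)
\quad\text{in the layer}.
\]

Let $k_*\in\partial\Omega$ correspond to $\chi=1-q$. Exactly one
factor of $D$ vanishes at $k_*$, so there is $r>0$ such that
$\delta\lesssim D$ on $\Omega\cap\{|k-k_*|<r\}$. Let $\psi$ be either
$1$ or $\psi_*=1-2|k-k_*|^2/r^2$. By Lemma~\ref{lem:det} and
\eqref{eq:power},
\[
\mc L(\psi F)=\psi\mc LF+F\mc L\psi+\nabla\psi^\T H\nabla F=O(F).
\]
Hence $|\mc A(\psi F)|\lesssim\eps F(\delta+\sqrt\eps)$. By
\eqref{eq:Ddelta} and \eqref{eq:alpha},
$F\delta=o(D^{\alpha-\beta})$ as $\delta\to0$. If $ND\ge1$ and $N$ is
large, then $F\le2F_N(ND)^{-\beta}$, and so
\[
F\sqrt\eps+F_N\eps^2\lesssim(ND)^{-1/4}W_2.
\]
We may therefore decrease $\delta_0$ and choose a large constant $R$
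such that every point with $\delta<\delta_0$ and $ND\ge R$ lies in the
layer and satisfies
\begin{align}\label{eq:key}
\mc A(W_1+W_2)\ge|\mc A(\psi F)|+3F_N\Prob(\mc G^c).
\end{align}
Increasing $R$, we also have $W_2\le F/2$ whenever $ND\ge R/2$. For
$\beta=0$, this follows from $\log N\le\log(ND)+F$ and $F\ge1$.

\emph{Step 2: lower bound.} Let $\beta\ge0$. Put
$V=F-W_1-W_2+\sup W_1$, so that $V\ge F/2$ when $ND\ge R/2$. Stop the
chain when $ND<R$ or when $\mc G$ fails, and in the latter case assign
the value $F_N$ in place of $V$. On $\mc G$ the chain stays in
$\Omega$, and $D$ changes by at most a factor of two. Thus the
stopping time is at most $\tau$, the process is nonnegative, and its
stopped value is $\gtrsim F_N$.

By \eqref{eq:key} with $\psi=1$, the expected increment is nonpositive
outside the core. In the core it is $O(1/N)$, by
Lemma~\ref{lem:step}. The initial value is $O(1)$. Hence, for all $J$,
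\[
F_N\,\Prob(\tau\le J)\lesssim1+J/N.
\]
For $\beta<0$, apply the same argument to $|k-k^{(0)}|^2$, stopped on
leaving a small ball or when $\mc G$ fails, with value $1$ in the
latter case. This gives $\Prob(\tau\le J)\lesssim J/N$. In all cases
$\limsup_N\Prob(\tau\le s\Lambda_N)\lesssim s$, and taking $s$ small
gives $\E\tau\gtrsim\Lambda_N$.

\emph{Step 3: time spent in the layer.} Let $D^+=D(k^+)$ if
$k^+\in\Omega$, and $D^+=0$ otherwise. For $\eps_0$ small,
Lemma~\ref{lem:rat} gives
$\|\Delta\|_{k,T}^2\gtrsim N\|\Delta\|_k^2$ in the layer. By the last
claim of Lemma~\ref{lem:ball},
\[
(D^+/D)^{2\alpha}\lesssim(1+\|k^+-k\|_{k,T})^{1/2}.
\]
Lemma~\ref{lem:gram} and Cauchy--Schwarz now give
\[
\E\big[|(D^+)^\alpha-D^\alpha|1_{\mc G^c}\big]
\lesssim\eps^{3/2}D^\alpha.
\]
Here the exponentially small contribution of irregular patterns is
absorbed, since $\eps^{3/2}D^\alpha\ge N^{-3/2}$. We take $\eps_0$
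small enough, before choosing $R$, that this term is dominated by
\eqref{eq:sign} with $s=\alpha$.

In the layer, the expected increment of $D^\alpha$ is then positive if
$\beta\ge0$ and negative if $\beta<0$. Its modulus is
$\gtrsim\eps D^\alpha\ge1/N$. As $D^\alpha$ is bounded, the expected
time to leave the layer is $O(N)$ from every point.

\emph{Step 4: an attempt to reach the boundary.} We construct a
nonempty open set $\mc O$, with compact closure in $\Omega$ and
independent of $N$, with the following property. From any point of
$\mc O$, with probability $\gtrsim1/F_N$, the chain leaves $\Omega$ or
reaches $N\delta=O(1)$ no later than it leaves the layer.

If $\beta<0$, choose $\mc O$ so that $D^\alpha$ is less than half of
its minimum over the core. By Step 3, $D^\alpha$ is a nonnegative
supermartingale in the layer. The chain therefore exits into the core
with probability at most $1/2$.

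If $\beta\ge0$, put $V=\psi_*F+W_1+W_2-c_2$, with a constant
$c_2\ge\sup W_1$. On $\{ND\ge R/2\}$ we have $V\le3F_N$, and $V\le0$
if $|k-k_*|\ge r$. For $c_2$ large, $V\le0$ in the core as well. Run
the chain while
\[
|k-k_*|<r,\qquad\delta<\delta_0,\qquad ND\ge R,
\]
and stop it with value $0$ if $\mc G$ fails. By \eqref{eq:key}, the
stopped process is a submartingale, and it is bounded for fixed $N$.
Since $\psi_*F+W_1\to\infty$ as $k\to k_*$, there is a set $\mc O$
that lies in this region for large $N$ and on which $V\ge1$. By
optional stopping, the final value is positive with probability at
least $1/(3F_N)$. A positive final value forces $|k-k_*|<r$ and
$ND<R$, and hence $N\delta=O(1)$.

\emph{Step 5: upper bound.} From any $k\in\Omega$, define a round as
follows, ending it early if the chain leaves $\Omega$. First wait
until the chain is outside the layer. If it is at the edge, run one
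more generation. If it is in the core, run $\lfloor N\rfloor$
generations. If it is then in $\mc O$, make the attempt of Step 4 and
run one more generation.

By Step 3, a round has expected length $O(N)$. By
\eqref{eq:support}, Step 4 and Lemma~\ref{lem:cross}, the chain leaves
$\Omega$ during the round with probability $\gtrsim1/F_N$. Both bounds
are uniform in the starting point. The strong Markov property gives
$\E\tau\lesssim NF_N=\Lambda_N$.\QEDA

\subsection{Proofs of Theorems \ref{thm:erg} and \ref{thm:law}}
\label{app:impl}
We use two standard facts on diffusions with smooth, locally elliptic
coefficients \cite[Chapters~3 and~4]{khas}. They apply on $\Omega$,
which is diffeomorphic to $\real^d$ through the reflection
coefficients. First, there is no explosion if some nonnegative
function tends to infinity at the boundary and its image under
$\mc L$ is bounded above. Second, if in addition the mean time to
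reach a fixed compact set is bounded, then there is a unique invariant
probability, and the law converges to it from every point.

Let $\beta\ge0$. By \eqref{eq:bessel}, the function $\log(D_0/D)$
satisfies the first condition. The local convergence in
Appendix~\ref{app:step} is therefore global. By \eqref{eq:alpha} and
\eqref{eq:power}, the bounded function $D^\alpha$ satisfies
$\mc LD^\alpha\ge1$ outside a compact set. Dynkin's formula gives the
second condition.

For $\theta=1$, the same two relations give
$\mc LD^{\alpha-1}\le c_3-c_4/D$ with $c_4>0$. Dynkin's formula and
Fatou's lemma yield $\int D^{-1}d\pi_1<\infty$. Let $A_k$ be the
companion matrix with first row $-k^\T$, so that
\begin{align}\label{eq:lyap}
\Sigma_0-A_k\Sigma_0A_k^\T=e_1e_1^\T.
\end{align}
This linear equation on symmetric matrices has determinant $D$, so
$|\Sigma_0|\lesssim1/D$ by Cramer's rule. The signals $u$ and $y$, and
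by observability also $x$, are fixed finite moving averages of
$(\xi,w,v)$. Hence $\mc J$ is at most a constant times $1/D$. This
proves Theorem~\ref{thm:erg}.

If a nonexplosive diffusion has generator
$\frac12p^{-1}\dv(pH\nabla\,\cdot\,)$, with $p$ smooth, positive and
integrable, then it is reversible with invariant density proportional
to $p$. For $\theta=1/2$, \eqref{eq:gen} has this form with $p=1$.

Now let $\nu=0$, so that $\Sigma=\Sigma_0$. Differentiating
\eqref{eq:lyap} with $\partial_lA_k=-e_1e_l^\T$ gives the classical
bias formula (compare \cite{nicholls})
\begin{align*}
\Sigma\dv H&=-\sum_l(\partial_l\Sigma)He_l\\
&=\sum_{j\ge1}\big(\tr(A_k^j)A_k^{j-1}+A_k^{2j-1}\big)e_1.
\end{align*}
Since $\nabla\tr A_k^j=-jA_k^{j-1}e_1$, the last expression is the
gradient of
\[
\log D=-\sum_{j\ge1}\frac{(\tr A_k^j)^2+\tr A_k^{2j}}{2j}.
\]
Thus $\dv H=H\nabla\log D$, and \eqref{eq:gen} has the required form
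with $p=D^{2\theta-1}$.\QEDA

\end{document}
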